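# Inverted Real Data Delays Model Collapse in Reflow, and a Few Anchored Pairs Prevent It

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflow straightens a rectified flow by retraining it on its own noise–image pairs, which exposes it to model collapse. Zhu et al. (2024) proposed to mix in real images, paired with noise by running the model backwards. Their guarantees concern a linear autoencoder. We analyze the nonlinear loop itself, assuming only that each regression has small excess loss.

We first show that inverted real data cannot rule out collapse. For every atomless, compactly supported data distribution, every sampler noise level and every share of real data, arbitrarily small training errors can carry a perfect model arbitrarily close to a point mass. We then add a fraction $\kappa$ of *anchored* pairs, for example real images with independent noise. With stochastic samplers and normalized excess loss $\eta$, the Jensen–Shannon divergence to the data stays below $\eta/\kappa$ forever, in every dimension and without smoothness assumptions. This bound is sharp. Without inversion the sharp rate is $\eta/\kappa^2$, so inversion lowers the critical anchor fraction from order $\sqrt\eta$ to order $\eta$. Finally, we prove that the anchored loop still produces accurate one-step generators for arbitrary bounded data.

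## 1 Introduction

A generative model that is repeatedly trained on its own samples can lose its tails and then its diversity. This is known as *model collapse* (Shumailov et al., 2024; Alemohammad et al., 2024). Rectified flow (Liu et al., 2023) enters such a loop deliberately. Its Reflow procedure generates noise–image pairs and refits the velocity to the segments joining them, until few sampling steps suffice.

The usual remedy for collapse is real data, but a real image comes without a latent. Pairing it with random noise bends the flow again. Zhu et al. (2024) therefore obtain the latent by inverting the current model, and call the method Real-data Augmented Reflow (RA Reflow). It improves sample quality in their experiments, although quality still declines from round to round. Their theory treats a linear denoising autoencoder, in which no inversion takes place.

Inversion changes the problem, because the model being corrected also supplies the latents of the data meant to correct it. We ask: *Does inverted real data prevent collapse? If it does not, what does it achieve, and what must be added to run Reflow indefinitely and still obtain a one-step generator?*

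**Contribution.** We answer these questions for general data distributions and general velocity fields.

- **Collapse despite real data.** Neither deterministic nor stochastic inversion protects against arbitrarily small regression errors (Proposition 4.1, Theorem 4.2).
- **A sharp law for anchored Reflow.** In the stochastic loop, the divergence between synthetic and inverted pairs grows by at most $\eta$ per round, and anchors contract it (Theorem 5.1). The resulting bound $\eta/\kappa$ is optimal (Theorem 5.2).
- **One-step generation.** For bounded data, the anchored loop yields accurate one-step generators on average over every sufficiently long window of rounds. All bounds are polynomial (Theorem 5.3).

| Training pairs | Worst-case long-run behavior |
|---|---|
| Synthetic (Reflow) | Collapse; constant error within $O(\eta^{-1/2})$ rounds |
| Synthetic and inverted (RA Reflow) | Collapse; constant error needs $\Omega(\eta^{-1})$ rounds |
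| Synthetic and anchored | Error $\Theta(\min\{1,\eta/\kappa^2\})$ |
| **Synthetic, inverted and anchored** | Error $\Theta(\min\{1,\eta/\kappa\})$ |

*Table 1. Jensen–Shannon error of the four stochastic loops. Synthetic and inverted pairs have equal shares when both are used.*

## 2 Related Work

### 2.1 Model Collapse and Real Data

Bertrand et al. (2024) prove local stability of likelihood training when enough real data is retained. Fu et al. (2024) and Khelifa et al. (2026) bound error propagation in diffusion models retrained on mixtures of real and synthetic samples. In those loops, images receive fresh noise and no pairing is inherited. The $\eta/\kappa^2$ upper bound in Table 1 is the familiar geometric-sum estimate from that setting, and we include it for comparison.

Inverted real pairs are used in Reflow by Lee et al. (2024), Zhu et al. (2024) and Kim et al. (2025). The last of these also perturbs the inverted latents and documents distributional drift experimentally. Roy et al. (2026) study self-distillation of rectified flow through linear probing.

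### 2.2 Straightening and Bidirectional Training

Liu et al. (2023) prove that exact Reflow straightens at an averaged $O(1/k)$ rate. Its limits are studied by Hertrich et al. (2025), who also consider noise injection, and by Chambolle and Hertrich (2026).

With Brownian interpolation, Reflow becomes iterative Markovian fitting (Shi et al., 2023; Peluchetti, 2023). We use its Markovian projection and Pythagorean identity. Forward and backward training are combined there to limit error accumulation. De Bortoli et al. (2024) show that errors do not accumulate in a Gaussian setting. Kholkin et al. (2024) prove convergence of the exact bidirectional iteration for bounded marginals and in some Gaussian cases. Theorem 4.2 shows that, with a Gaussian source, this stability does not extend to general errors that are small in the training loss.

## 3 Preliminaries

### 3.1 Flow Matching with a Noise Level

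Let $\gamma=\mathcal N(0,I_d)$ be the source and $\mu$ the data distribution. A *pair law* $\pi$ is a law of $(X_0,X_1)$, with marginals $\pi_0,\pi_1$. We assume that $\mu$ and all pair laws have finite second moments. For $\varepsilon\ge0$ and an independent standard Brownian bridge $B$, set
$$X_t=(1-t)X_0+tX_1+\sqrt\varepsilon B_t .$$
The forward and reverse regression targets are
$$b^\pi_t(x)=\mathbb E\Big[\tfrac{X_1-X_t}{1-t}\,\Big|\,X_t=x\Big],\qquad \bar b^\pi_t(x)=\mathbb E\Big[\tfrac{X_0-X_t}{t}\,\Big|\,X_t=x\Big].$$
At $\varepsilon=0$, $b^\pi=-\bar b^\pi$ is the rectified flow velocity.

A *model* $\theta=(b,\bar b)$ has the forward and reverse samplers
$$dX_t=b_t(X_t)\,dt+\sqrt\varepsilon\,dW_t,\qquad d\bar X_t=\bar b_{1-t}(\bar X_t)\,dt+\sqrt\varepsilon\,dW_t .$$
We require both to be well posed in law, with a limit at the final time. Their endpoint kernels are $K$ (noise to data) and $\bar K$ (data to noise). For $\varepsilon>0$, the *training error* is the normalized excess least-squares loss
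$$\operatorname{Err}(\theta;\pi)=\frac1{2\varepsilon}\int_0^1\mathbb E_\pi\Big[|b_t-b^\pi_t|^2(X_t)+|\bar b_t-\bar b^\pi_t|^2(X_t)\Big]dt .$$
It accounts for estimation, approximation and optimization error together.

### 3.2 Reflow with Real Data

Model $\theta^k$ generates two pair laws, both written in the order (latent, image):

1. *Synthetic pairs* $F^k=\gamma\otimes K^k$. Their image marginal is the generated distribution $\nu^k$.
2. *Inverted real pairs* $G^k=\mu\otimes\bar K^k$.

RA Reflow trains $\theta^{k+1}$ on
$$\pi^k=\lambda F^k+(1-\lambda)G^k. \tag{1}$$
Ordinary Reflow is the case $\lambda=1$. A run is *$\eta$-accurate* if $\operatorname{Err}(\theta^{k+1};\pi^k)\le\eta$ for all $k$.

The case $\varepsilon=0$ is the main algorithm of Zhu et al. Their stochastic variant adds noise in the sampler. For $\varepsilon>0$ we put matching noise in the interpolation, so that exact regression preserves the marginals.

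We measure error by the Jensen–Shannon divergence
$$\mathrm{JS}_\lambda(P,Q)=\lambda\,\mathrm{KL}(P\|N)+(1-\lambda)\,\mathrm{KL}(Q\|N),\qquad N=\lambda P+(1-\lambda)Q,$$
and write $\mathrm{JS}=\mathrm{JS}_{1/2}$. Pinsker's inequality gives $\mathrm{JS}_\lambda\ge2\lambda(1-\lambda)\mathrm{TV}^2$.

## 4 Theoretical Analysis of Model Collapse

### 4.1 Deterministic Inversion

Suppose the current flow is straight and invertible, with endpoint map $T$. Both $(z,Tz)$ and $(T^{-1}x,x)$ lie on the graph of $T$. The current model therefore has zero loss on its next training set, whatever the data distribution is. Nothing opposes a slow drift.

> **Proposition 4.1.** Let $\varepsilon=0$, $y_*\in\mathbb R^d$ and $\rho,\delta>0$. There is a sequence of straight flows with $W_2(\nu^0,\mu)\le\rho$ and $W_2(\nu^k,\delta_{y_*})\le\rho$ for all large $k$, such that flow $k+1$ has rectified flow loss at most $\delta$ on both $F^k$ and $G^k$.

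All proofs are in Appendix A.

### 4.2 Is Stochastic Inversion Enough?

With noise, neighboring synthetic and real paths mix, and one might expect real data to pull the model back. This mixing does not suffice.

> **Theorem 4.2 (Collapse despite real data).** Let $\mu$ be atomless and compactly supported, let $y_*\in\operatorname{supp}\mu$, and let $\varepsilon,\eta,\rho>0$. There is a sequence of models with smooth drifts such that:
> 1. the initial model is perfect: $F^0=G^0$, and hence $\nu^0=\mu$;
> 2. $\operatorname{Err}(\theta^{k+1};\lambda F^k+(1-\lambda)G^k)\le\eta$ for every $k$ and every $\lambda\in[0,1]$;
> 3. $\nu^k(B(y_*,\rho))\ge1-\rho$ for all large $k$.

The mechanism is *latent escape*. The inverted latents of a thin outer layer of the data move to a region that Gaussian noise does not reach. Those images remain in the training set and are fitted well, but they are almost never generated. Keeping them there costs almost no loss, so the next layer can follow.

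**Remark 4.3.** One sequence works for all $\lambda$ at once. No schedule for the real-data share avoids it, including alternation between purely synthetic and purely inverted pairs.

## 5 Preventing Model Collapse in Reflow

### 5.1 Anchored RA Reflow

An *anchor* $A^k$ is any pair law whose marginals are exactly $\gamma$ and $\mu$. The simplest is $\gamma\otimes\mu$, and minibatch optimal transport gives another. We replace (1) by
$$\pi^k=(1-\kappa)\big[\lambda F^k+(1-\lambda)G^k\big]+\kappa A^k. \tag{2}$$

> **Theorem 5.1 (Uniform stability).** Let $\varepsilon>0$, $\lambda\in(0,1)$ and $\kappa\in[0,1]$. Every run of (2) satisfies
> $$\mathrm{JS}_\lambda(F^{k+1},G^{k+1})\le(1-\kappa)\,\mathrm{JS}_\lambda(F^k,G^k)+\operatorname{Err}(\theta^{k+1};\pi^k). \tag{3}$$
> If the run is $\eta$-accurate and $\operatorname{Err}(\theta^0;\gamma\otimes\mu)\le\eta$, then for all $k$
> $$\mathrm{JS}_\lambda(\nu^k,\mu)\le\mathrm{JS}_\lambda(F^k,G^k)\le\eta\min\{k+1,\ 1/\kappa\}.$$

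The bound has no further dependence on $d$, $\varepsilon$ or $\mu$. Since $\mathrm{JS}_\lambda\le\log2$, inequality (3) also gives geometric recovery from any initial model when $\kappa>0$, even a collapsed one.

The training error enters (3) additively. A triangle inequality would accumulate square roots of errors and give $k^2\eta$ or $\eta/\kappa^2$. The improvement comes from comparing synthetic and inverted pairs with each other. For $\kappa=0$ it quantifies the benefit of RA Reflow: constant error takes at least order $1/\eta$ rounds to develop.

### 5.2 How Many Anchors Are Needed?

Fix $\varepsilon>0$. Let $\mathcal R_\lambda(\eta,\kappa)$ be the supremum of $\limsup_k\mathrm{JS}(\nu^k,\mu)$ over all dimensions, data distributions and $\eta$-accurate runs of (2) with $A^k=\gamma\otimes\mu$.

> **Theorem 5.2 (Sharp rates).** For $\eta>0$ and $0<\kappa\le1/4$, up to universal constants,
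> $$\mathcal R_{1/2}(\eta,\kappa)\asymp\min\{1,\eta/\kappa\},\qquad \mathcal R_1(\eta,\kappa)\asymp\min\{1,\eta/\kappa^2\}.$$
> With $\lambda=1$, $\kappa=0$ and $\eta\le1$, an $\eta$-accurate run can move from $\nu^0=\mu$ to constant error in $O(\eta^{-1/2})$ rounds.

Guaranteeing a fixed small error therefore takes an anchor fraction of order $\eta$ with inversion, and of order $\sqrt\eta$ without it. In the lower bound, the escaped latents have the typical Gaussian norm $\sqrt d$, so a norm check would not detect them.

### 5.3 One-Step Generation

It remains to show that anchors do not defeat the purpose of Reflow. Write the forward drift of $\theta^k$ as $(m^k_t(x)-x)/(1-t)$, so that $m^k_t$ predicts the image. One noiseless Euler step from time $0$ to time $1$ is the map $m^k_0$.

> **Theorem 5.3 (One-step generation).** Let $\lambda=1/2$, $0<\kappa\le1/2$ and $0<\varepsilon\le1$. Suppose $\mu$ is supported in $\{|x|\le R\}$ with $R\ge\sqrt d$, and the predictions are clipped so that $|m^k_t|\le R$. Consider an $\eta$-accurate run with $\operatorname{Err}(\theta^0;\gamma\otimes\mu)\le\eta$ that is also accurate at time zero:
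> $$\mathbb E_{\pi^k}\big|m_0^{k+1}(X_0)-\mathbb E_{\pi^k}[X_1|X_0]\big|^2\le R^2\eta .$$
> Put $\Lambda=R^2/\varepsilon$ and $\xi=\kappa+\eta/\kappa$. For a universal constant $C$, all $j\ge0$ and all $n\ge1$,
> $$\frac1n\sum_{k=j+1}^{j+n}W_2^2\big((m_0^k)_\#\gamma,\mu\big)\le CR^2\Big(\varepsilon+\frac\Lambda n+\Lambda(\Lambda\xi)^{1/7}\Big).$$

Take $\kappa=\sqrt\eta$, $n\ge R^2/\varepsilon^2$, and $\eta$ polynomially small in $\varepsilon/R$. The average squared error is then $O(\varepsilon R^2)$ on every window, however late. No Lipschitz bound on the data density, the velocities or the generator is used.

## 6 Conclusion

Inverted real data delays collapse but cannot exclude it. Anchored pairs exclude it, and inversion reduces the required fraction to the order of the training error. The combined loop remains accurate indefinitely and yields one-step generators.

The lower bounds are worst-case statements about what a small loss guarantees. They do not say that a particular optimizer follows the constructed runs. The positive results need $\varepsilon>0$ and treat the samplers that generate training pairs as exactly simulated. Theorem 5.3 controls averages over rounds, and its exponent is not optimized.

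# Appendix

## A Proofs and Formulations

### A.1 From Regression Errors to Pair Laws

Let $\varepsilon>0$. We use two standard facts.

**Girsanov's formula** (Léonard, 2012; Lacker, 2023). Let $P$ have adapted drift $\beta$, and let $Q$ solve a well-posed SDE with drift $b$. If both have noise $\sqrt\varepsilon\,dW$ and the same initial law, then
$$\mathrm{KL}(P\|Q)=\frac1{2\varepsilon}\mathbb E_P\int|\beta_t-b_t(X_t)|^2dt .$$

**Markovian projection** (see Shi et al., 2023). For each pair law $\pi$, there is a Markov path law $M^\pi$ with the time marginals of the interpolation, forward drift $b^\pi$ and reverse drift $\bar b^\pi$.

Our moment assumption suffices for the second fact. The drift $(X_1-X_t)/(1-t)$ is integrable over $[0,1]$, so the mimicking theorem of Brunick and Shreve (2013) gives a solution with the right marginals. For $0<t<1$, the density $p_t$ is positive and smooth, and $b^\pi$ is smooth. This gives uniqueness from positive times and the Markov property. On compact subintervals the drift has finite energy, so the reversed drift is $-b^\pi+\varepsilon\nabla\log p_t$ (Cattiaux et al., 2023). By Tweedie's formula this equals $\bar b^\pi$.

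Applying Girsanov's formula in both directions and passing to the endpoint law $M$ of $M^\pi$ gives
$$\mathrm{KL}(M\|\pi_0\otimes K)+\mathrm{KL}(M\|\pi_1\otimes\bar K)\le\operatorname{Err}(\theta;\pi). \tag{4}$$

For the lower bounds we need an inequality in the other direction. Put $\Gamma(x,y)=e^{\langle x,y\rangle/\varepsilon}$. For nonzero finite measures $u,v$ with all exponential moments, define
$$Z_v(x)=\int\Gamma(x,y)\,v(dy),\qquad K_v(x,dy)=\frac{\Gamma(x,y)\,v(dy)}{Z_v(x)},$$
and define $Z_u(y)$ and $\bar K_u(y,dx)$ symmetrically.

**Lemma A.1.** There is a model $\theta(u,v)$ with kernels $K_v,\bar K_u$ and drifts smooth on $(0,1)\times\mathbb R^d$, such that
$$\operatorname{Err}(\theta(u,v);\pi)\le D(\pi;u,v):=\mathrm{KL}(\pi\|\pi_0\otimes K_v)+\mathrm{KL}(\pi\|\pi_1\otimes\bar K_u).$$
The function $D$ is convex in $\pi$.

*Proof.* Draw $X_1\sim K_v(X_0,\cdot)$ and interpolate. By Bayes' rule, the law of $X_1$ given the path up to time $t$ is proportional to
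$$\exp\Big(\frac{2\langle X_t,y\rangle-t|y|^2}{2\varepsilon(1-t)}\Big)v(dy).$$
It depends on the path only through $X_t$. The interpolation is therefore a diffusion with a smooth drift $b$ determined by $v$.

The interpolations of $\pi$ and $\pi_0\otimes K_v$ share their bridges, so their relative entropy is $\mathrm{KL}(\pi\|\pi_0\otimes K_v)$. The adapted drift $\beta$ of the first satisfies $\mathbb E[\beta_t|X_t]=b^\pi_t(X_t)$. Girsanov's formula and Jensen's inequality now bound the forward half of the error. The reverse half is symmetric. Convexity follows from joint convexity of KL. ∎

### A.2 Proof of Proposition 4.1

Choose a monotone Lipschitz map $T$ with $W_2(T_\#\gamma,\mu)\le\rho/2$, for instance a Yosida approximation of the Brenier map. Take $0<a\le1$ with $a\sqrt d\le\rho/2$. For $s,t\in[0,1]$ set
$$T_s=(1-s)T+sy_*+a\,\mathrm{id},\qquad \phi_{s,t}=(1-t)\,\mathrm{id}+tT_s .$$
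Each $\phi_{s,t}$ is Lipschitz and $a$-strongly monotone, hence a bijection with $1/a$-Lipschitz inverse. The velocity $b^s_t=(T_s-\mathrm{id})\circ\phi_{s,t}^{-1}$ generates a straight flow with endpoint map $T_s$.

All pairs generated by this flow lie on the graph of $T_s$, so $b^s$ has zero loss on them. Their second moments are bounded uniformly in $s$, and $|b^s_t(x)-b_t^{s'}(x)|\le C|s-s'|(1+|x|)$. Move $s$ from $0$ to $1$ along a sufficiently fine grid, then hold it at $1$. ∎

### A.3 Proof of Theorem 4.2

**Step 1: shrinking targets.** For independent $Y,Y'\sim\mu$ we have $Y\ne Y'$ almost surely. By Fubini's theorem, $\mathbb P(|Y-c|=|Y'-c|)=0$ for Lebesgue-almost every $c$. Choose such a $c$ within $\rho/4$ of $y_*$. Every sphere centered at $c$ is then $\mu$-null.

Let $r_0=\rho/2$, and take $r_1>r_0$ with $\operatorname{supp}\mu$ inside the open ball $B(c,r_1)$. For $r\in[r_0,r_1]$ put $p_r=\mu(B(c,r))\ge p_{r_0}>0$, and let $\mu_r$ be $\mu$ conditioned on that ball. The map $r\mapsto\mu_r$ is continuous in total variation.

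By existence and uniqueness for the Schrödinger system (Nutz, 2021), there is a unique probability measure $v_r$ on $\operatorname{supp}\mu$ satisfying
$$u_r=\gamma/Z_{v_r},\qquad v_r=\mu_r/Z_{u_r}. \tag{5}$$
For measures $v$ on $\operatorname{supp}\mu$ whose mass is bounded above and below, we have uniformly
$$|\log Z_v(x)|\le C(1+|x|),\qquad |\log Z_{\gamma/Z_v}|\le C\ \text{ on }\operatorname{supp}\mu . \tag{6}$$
These bounds justify every use of dominated convergence below.

If $r_n\to r$ and $v_{r_n}\to v$ weakly along a subsequence, then $Z_{v_{r_n}}\to Z_v$ and $Z_{u_{r_n}}\to Z_{\gamma/Z_v}$ pointwise. Hence $v$ solves (5) and equals $v_r$. Thus $Z_{v_r}(x)$ and $Z_{u_r}(y)$ are continuous in $r$.

**Step 2: escaped latents.** Let $\sigma$ be uniform on the unit sphere. Let $w_{r,L}$ be the image of $e^{-L(\langle\omega,c\rangle+r)/\varepsilon}\sigma(d\omega)$ under $\omega\mapsto L\omega$. Then
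$$Z_{w_{r,L}}(y)=\int e^{L(\langle\omega,y-c\rangle-r)/\varepsilon}\,\sigma(d\omega).$$
If $r_n\to r$ and $L_n\to\infty$, this tends to $0$ for $|y-c|<r$ and to $\infty$ for $|y-c|>r$.

Define $U_r=u_r+w_{r,L}$ and $V_r=\mu/Z_{U_r}$. Let $F_r,G_r,\nu_r$ be the laws generated by $\theta(U_r,V_r)$. We have $G_r=\Gamma\cdot(U_r\otimes V_r)$, whose conditionals are exactly the model's kernels. Hence $D(G_r;U_r,V_r)=0$.

Off the sphere of radius $L$, $dF_r/dG_r=Z_{v_r}/Z_{V_r}$. The forward term of $D(F_r;U_r,V_r)$ vanishes, so the chain rule gives
$$D(F_r;U_r,V_r)=\int\log\frac{Z_{v_r}}{Z_{V_r}}\,d\gamma-\mathrm{KL}(\nu_r\|\mu). \tag{7}$$

Let $r_n\to r$ and $L_n\to\infty$. Then $dV_{r_n}/d\mu\to\mathbf 1_{B(c,r)}/Z_{u_r}$ boundedly and $\mu$-almost everywhere, so $V_{r_n}\to p_rv_r$. In the same sense,
$$\frac{d\nu_{r_n}}{d\mu}=Z_{\gamma/Z_{V_{r_n}}}\frac{dV_{r_n}}{d\mu}\longrightarrow\frac{\mathbf 1_{B(c,r)}}{p_r}.$$
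Both terms in (7) therefore tend to $\log(1/p_r)$. By compactness of $[r_0,r_1]$, as $L\to\infty$,
$$\sup_rD(F_r;U_r,V_r)\to0,\qquad \sup_r\mathrm{TV}(\nu_r,\mu_r)\to0. \tag{8}$$

**Step 3: the run.** Start from $\theta^0=\theta(u_{r_1},v_{r_1})$. Since $\mu_{r_1}=\mu$, (5) gives $F^0=G^0$. By the chain rule,
$$D(F^0;U_{r_1},V_{r_1})\le2\,\mathrm{KL}(F^0\|G_{r_1})=2\int\log\Big(1+\frac{Z_{w_{r_1,L}}}{Z_{u_{r_1}}}\Big)d\mu\longrightarrow0 .$$
Fix $L$ so that this quantity and the first supremum in (8) are at most $\eta/2$, and the second supremum is at most $\rho$.

With $L$ fixed, take latent densities with respect to $\gamma$ plus the uniform measure on the sphere of radius $L$, and image densities with respect to $\mu$. The supports do not depend on $r$. On them, all log-densities are continuous in $r$ and are $O(1+|x|)$. Hence $D(F_r;U_{r'},V_{r'})$ and $D(G_r;U_{r'},V_{r'})$ are continuous on $[r_0,r_1]^2$. Both are at most $\eta$ once $|r-r'|$ is small enough.

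Let $\theta^1,\theta^2,\dots$ follow $\theta(U_r,V_r)$ along a fine grid from $r_1$ down to $r_0$, and then stay there. Lemma A.1 and convexity give claim 2. Since $B(c,r_0)\subset B(y_*,\rho)$, claim 3 follows. ∎

### A.4 Proof of Theorem 5.1

Write $\bar\lambda=1-\lambda$ and let $H$ denote binary entropy.

**Lemma A.2.** Let $M$ be a pair law with $M_0\ge\lambda\gamma$ and $M_1\ge\bar\lambda\mu$. For any kernels $K,\bar K$,
$$\begin{aligned}\mathrm{JS}_\lambda(\gamma\otimes K,\mu\otimes\bar K)\le{}&\lambda\,\mathrm{KL}(\gamma\|M_0)+\bar\lambda\,\mathrm{KL}(\mu\|M_1)\\&+\mathrm{KL}(M\|M_0\otimes K)+\mathrm{KL}(M\|M_1\otimes\bar K).\end{aligned}$$

When $K,\bar K$ are the conditionals of $M$, this is the classical fact that a mixture minimizes average relative entropy. The point here is that errors measured under $M$ enter additively.

*Proof.* Assume the right side is finite. Put $p=\lambda\,d\gamma/dM_0$ and $q=\bar\lambda\,d\mu/dM_1$, both with values in $[0,1]$. Let $L,\bar L$ be the densities, with respect to $M$, of the absolutely continuous parts of $M_0\otimes K$ and $M_1\otimes\bar K$. Then
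$$\mathbb E_M[L|X_0]\le1,\qquad -\mathbb E_M\log L=\mathrm{KL}(M\|M_0\otimes K),$$
and likewise for $\bar L$ given $X_1$.

Let $\psi(a,b)=(a+b)\log(a+b)-a\log a-b\log b$. It is nonnegative, homogeneous of degree one, and nondecreasing in each argument. For densities $f,g$ we have $\mathrm{JS}_\lambda=H(\lambda)-\int\psi(\lambda f,\bar\lambda g)$. Discarding the parts singular to $M$ gives
$$\mathrm{JS}_\lambda(\gamma\otimes K,\mu\otimes\bar K)\le H(\lambda)-\mathbb E_M\,\psi\big(p(X_0)L,\ q(X_1)\bar L\big). \tag{9}$$

Define $\ell(a)=a-a\log a$ for $a\le1$, and $\ell(a)=1$ for $a\ge1$. Since $z\log z\ge z-1$,
$$\psi(a,b)\ge\psi(a\wedge1,b\wedge1)\ge\ell(a)+\ell(b)-1. \tag{10}$$

The function $\ell-\log$ is $C^1$ and convex. Its second derivative is $a^{-2}-a^{-1}$ below $1$ and $a^{-2}$ above. The tangent inequality at $p$ reads
$$\ell(pL)\ge\ell(p)+\log L+(1+p\log p)(1-L),$$
and it also holds at $p=0$. The last term has nonnegative expectation, because $1+p\log p\ge0$ and $\mathbb E_M[L|X_0]\le1$. Therefore
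$$\mathbb E_M\ell(pL)\ge\lambda-\lambda\log\lambda-\lambda\,\mathrm{KL}(\gamma\|M_0)-\mathrm{KL}(M\|M_0\otimes K).$$
Add the corresponding bound for $q\bar L$, and substitute into (10) and (9). ∎

To prove the theorem, set
$$\tilde F=(1-\kappa)F^k+\kappa A^k,\qquad \tilde G=(1-\kappa)G^k+\kappa A^k .$$
Then $\pi^k=\lambda\tilde F+\bar\lambda\tilde G$, $\tilde F_0=\gamma$ and $\tilde G_1=\mu$. In particular, the endpoint law of $M^{\pi^k}$ satisfies the hypotheses of Lemma A.2. Data processing and joint convexity give
$$\lambda\,\mathrm{KL}(\gamma\|\pi^k_0)+\bar\lambda\,\mathrm{KL}(\mu\|\pi^k_1)\le\mathrm{JS}_\lambda(\tilde F,\tilde G)\le(1-\kappa)\,\mathrm{JS}_\lambda(F^k,G^k).$$
Lemma A.2 and (4) now yield (3).

The same argument with training law $\gamma\otimes\mu$ gives $\mathrm{JS}_\lambda(F^0,G^0)\le\eta$. Sum the recursion and pass to the image marginals. ∎

### A.5 Proof of Theorem 5.2

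Write $\mathrm{Hel}^2(p,q)=\int(\sqrt p-\sqrt q)^2$. We use the standard comparisons (see Topsøe, 2000)
$$\tfrac14\int\frac{(p-q)^2}{p+q}\le\mathrm{JS}(p,q)\le\mathrm{Hel}^2(p,q)\le\mathrm{KL}(p\|q).$$

**Upper bounds.** The case $\lambda=1/2$ follows from (3). For $\lambda=1$ we have $\pi_0^k=\gamma$, so (4) gives $\mathrm{Hel}(\pi_1^k,\nu^{k+1})\le\sqrt\eta$. Convexity of $\mathrm{Hel}^2$ and the triangle inequality give
$$\mathrm{Hel}(\nu^{k+1},\mu)\le\sqrt{1-\kappa}\;\mathrm{Hel}(\nu^k,\mu)+\sqrt\eta .$$
Hence $\limsup_k\mathrm{JS}(\nu^k,\mu)\le4\eta/\kappa^2$.

**A family of examples.** Fix $N$ and let $d\ge N$. Take $\mu$ uniform on the points $y_i=d^{-1/4}e_i$, $i\le N$. Put $x_i=\sqrt d\,e_i$ and $\zeta=e^{-d^{1/4}/\varepsilon}$. A *state* consists of a strictly positive probability vector $v$ on the $y_i$ and a vector $q\in[0,1)^N$. Its model is $\theta(u,v)$ with
$$u=\gamma+\zeta\sum_i\frac{q_i}{1-q_i}\,\delta_{x_i}.$$
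We have $\Gamma(x_i,y_i)=1/\zeta$ and $\Gamma(x_i,y_j)=1$ for $i\neq j$. As $d\to\infty$, the kernels approach the ideal kernels
$$K(x_i,\cdot)=\delta_{y_i},\qquad K(x,\cdot)=v\ \text{ for Gaussian }x,\qquad \bar K(y_i,\cdot)=(1-q_i)\gamma+q_i\delta_{x_i}.$$

Consider a transition between two fixed states in which the support of $q$ does not shrink. Its value of $D$ converges to the value computed with the ideal kernels. Indeed, on the Gaussian part the log-densities differ from the ideal ones by $o(1)\,(1+\sum_{i\le N}|\langle x,e_i\rangle|)$. The remaining pairs $(x_i,y_j)$ with $i\ne j$ have mass $O(\zeta)$ and bounded log-likelihood ratios.

Our runs use finitely many distinct transitions. It therefore suffices to obtain $D<\eta$ with the ideal kernels and then take $d$ large.

**Lower bound for $\lambda=1/2$.** For a set $E$ of $\alpha N$ indices with $\alpha\le1/2$, take
$$q_i=(1-\kappa)\mathbf 1_E(i),\qquad v_i=\frac{1-q_i}{Nz},\qquad z=1-\alpha+\alpha\kappa\ge\tfrac12 .$$
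This state generates the training law
$$\pi=\gamma\otimes(cv+\kappa\mu)+\frac{(1-\kappa)^2}{2N}\sum_{i\in E}\delta_{(x_i,y_i)},\qquad c=\frac{(1-\kappa)(1+z)}2\in[\tfrac12,1].$$

First evaluate the same state on $\pi$. Since $\chi^2(\mu\|v)\le\alpha/\kappa$, the forward term of $D$ is at most
$$\frac{\kappa^2\chi^2(\mu\|v)}{c+\kappa}\le2\alpha\kappa .$$
The reverse term vanishes off $E$. For $i\in E$, the image $y_i$ has mass $\Theta(1/N)$. Its latent is Gaussian with conditional probability at most $12\kappa$, while the model assigns this event probability $\kappa$. The conditional divergence is $O(\kappa)$, again by the $\chi^2$ bound. Thus $D\le C\alpha\kappa$.

Adding one index to $E$ in the evaluated model increases $D$ by $O(\log(1/\kappa)/N)$. For large $N$ we can therefore grow $E$ from the empty set, one index per round, until $\alpha\asymp\min\{1,\eta/\kappa\}$. We then keep that state forever. It satisfies $\mu(E)=\alpha$ and $v(E)=\alpha\kappa/z\le\alpha/2$, so $\mathrm{JS}(v,\mu)\gtrsim\alpha$.

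**Lower bound for $\lambda=1$.** Take $N=2$, $q=0$ and $v_s=(\frac12+s,\frac12-s)$ with $0\le s\le1/4$. The transition from $s$ to $s+h$ has
$$D=\mathrm{KL}(v_{(1-\kappa)s}\|v_{s+h})\le C(\kappa s+h)^2 .$$
For a small universal $c'$, steps of size at most $c'\sqrt\eta$ reach and maintain $s=\min\{1/4,c'\sqrt\eta/\kappa\}$. There $\mathrm{JS}(v_s,\mu)\gtrsim s^2$. When $\kappa=0$, the value $s=1/4$ is reached in $O(\eta^{-1/2})$ rounds. By symmetry, $\nu^0=\mu$ exactly. ∎

### A.6 Proof of Theorem 5.3

Implicit constants are universal. We may assume $\Lambda\xi\le1$, since otherwise the claim follows from $W_2^2\le4R^2$. Put
$$\delta=(\Lambda\xi)^{1/6},\qquad S=\delta^{-4},\qquad s_0=1/\Lambda .$$
Then $s_0\le1\le S$ and $\eta\le\xi\le\delta^6$.

We use the coordinates $s=t/(1-t)$ and $Y_s=X_t/(1-t)$, familiar from stochastic localization (El Alaoui and Montanari, 2022). The interpolation and the sampler become
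$$Y_s=X_0+sX_1+\sqrt\varepsilon W_s,\qquad dY_s=m_s(Y_s)\,ds+\sqrt\varepsilon\,dW_s .$$
In both cases $X_1=\lim_s Y_s/s$, so all generated images satisfy $|X_1|\le R$.

Fix $k$, and write $F=F^k$, $\pi=\pi^k$ and $m=m^{k+1}$. Let $P$ be the interpolation law of $F$, and let $M=M^F$. Let $Q$ be the path law of sampler $k+1$, and $\mathbb W$ the driftless law, both started from $\gamma$. Theorem 5.1 gives
$$F\le4\pi,\qquad \mathrm{KL}(F\|\pi)\le-\log(1-\kappa)+2\,\mathrm{JS}(F^k,G^k)\le2\xi. \tag{11}$$
With $I$ denoting mutual information, define
$$\Phi(F)=I_F(X_0;X_1)-\varepsilon^{-1}\mathbb E_F\langle X_0,X_1\rangle,\qquad \Delta_k=I_P(X_0;X_1\mid Y_{s_0}).$$
We show that $\Phi$ is bounded, that it falls by nearly $\Delta_k$ in round $k$, and that $\Delta_k$ controls the one-step error.

**Step 1: bounds on information.** Let $\omega=\mathcal N(0,8I_d)$. Under $\mathbb W$, the density of $(X_0,Y_1)$ with respect to $\gamma\otimes\omega$ is at most $(8/\varepsilon)^{d/2}e^{|Y_1|^2/16}$. On $s\in[0,1]$, the density $dQ/d\mathbb W$ has fourth moment at most $e^{6\Lambda}$. By Cauchy–Schwarz, the corresponding pair density $f$ under $Q$ satisfies
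$$\mathbb E_Qf\le(8/\varepsilon)^{d/2}e^{3\Lambda}2^{d/4}\le e^{C\Lambda}.$$
By the Markov property and data processing for $\chi^2$, the same bound holds for $(X_0,Y_S)$ and $(X_0,X_1)$, with other choices of $\omega$. This applies to every model in the run, so
$$|\Phi(F^k)|\lesssim\Lambda\quad\text{for all }k. \tag{12}$$

Let $Q',M'$ be the laws of $(X_0,Y_S)$ under $Q,M$, and put $\tau=\mathrm{TV}(Q',M')$. Write
$$Q'=(1-\tau)N_0+\tau N_1,\qquad M'=(1-\tau)N_0+\tau N_2 .$$
Since $N_1\le Q'/\tau$, Jensen's inequality gives $I(N_1)\le\mathrm{KL}(N_1\|\gamma\otimes\omega)\le C\Lambda+2\log(1/\tau)$. Conditioning on a mixture label changes mutual information by at most $H(\tau)$. Hence
$$I_Q(X_0;X_1)\le I_Q(X_0;Y_S)\le I_M(X_0;Y_S)+C\tau\big(\Lambda+\log(e/\tau)\big). \tag{13}$$

**Step 2: an exact step decreases the energy.** Restrict path laws to $s\in[0,S]$. The drift of $M$ is the conditional expectation of the drift of $P$ given $Y_s$. Girsanov's formula therefore gives
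$$\mathrm{KL}(P\|\mathbb W)=\mathrm{KL}(P\|M)+\mathrm{KL}(M\|\mathbb W).$$
The left side equals the relative entropy of the endpoint laws, since $P$ has Brownian bridges. The last term is at least its endpoint counterpart. Both laws have the same marginals at $0$ and $S$, so expanding the Gaussian transition density yields
$$I_M(X_0;Y_S)-\frac{\mathbb E_M\langle X_0,Y_S-X_0\rangle}{\varepsilon S}\le I_P(X_0;Y_S)-\frac{\mathbb E_F\langle X_0,X_1\rangle}\varepsilon-\mathrm{KL}(P\|M).$$

Under $P$, the chain rule and the Gaussian channel bound $I(X_0;Y_S|X_1)\le d/(2\varepsilon S)$ give
$$I_P(X_0;Y_S)\le I_F(X_0;X_1)+\frac{\Lambda}{2S}-I_P(X_0;X_1|Y_S).$$
We also have
$$\Delta_k\le I_P(X_0;Y_S|Y_{s_0})+I_P(X_0,Y_{s_0};X_1|Y_S)\le\mathrm{KL}(P\|M)+I_P(X_0;X_1|Y_S).$$
The last inequality uses two facts: $M$ is Markov, and under $P$ the variable $Y_{s_0}$ is independent of $X_1$ given $(X_0,Y_S)$. Combining the three displays,
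$$I_M(X_0;Y_S)-\frac{\mathbb E_M\langle X_0,Y_S-X_0\rangle}{\varepsilon S}\le\Phi(F)-\Delta_k+\frac\Lambda{2S}. \tag{14}$$

**Step 3: the learned step is close up to time $S$.** Let $m^F,m^\pi$ be the posterior means of $X_1$ given $Y_s$. Conditional Pinsker and (11) give $\mathbb E_P|m^F_s-m^\pi_s|^2\le4R^2\xi$. Using $F\le4\pi$, on $[0,S]$ we obtain
$$\mathrm{KL}(M\|Q)\le4\Lambda\xi S+8\eta\lesssim\delta^2 .$$
In particular, $\tau\lesssim\delta$.

Let $\hat X$ be the projection of $Y_S/S$ onto the ball of radius $R$. The drift of $M$ lies in that ball, so $\|\hat X-(Y_S-X_0)/S\|_{L^2(M)}\lesssim R/\sqrt S$. Pinsker's inequality conditional on $X_0$, followed by Cauchy–Schwarz, compares $\langle X_0,\hat X\rangle$ under $M$ and $Q$. Together these give
$$\Big|\tfrac1S\,\mathbb E_M\langle X_0,Y_S-X_0\rangle-\mathbb E_Q\langle X_0,\hat X\rangle\Big|\lesssim R^2\delta. \tag{15}$$

**Step 4: little happens after time $S$.** By (11) and Girsanov's formula, $\mathrm{TV}(Q,M^\pi)\lesssim\sqrt\xi$ on the whole path space. Under $M^\pi$, the process $Z_s=Y_s/s$ satisfies
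$$dZ_s=(m^\pi_s-Z_s)\frac{ds}s+\frac{\sqrt\varepsilon}s\,dW_s,\qquad |Z_s|\le R+\frac{|X_0|+\sqrt\varepsilon|W_s|}s .$$
From (11),
$$\mathbb E_\pi\min\{|X_0|/S,\,6R\}\lesssim R(S^{-1}+\sqrt\xi)\lesssim R\delta^2 .$$
Time inversion and Doob's inequality give $\mathbb E\sup_{s\ge S}|W_s|/s\le2\sqrt{d/S}$. Hence $\sup_{s\ge S}|Z_s|\le2R$ outside an event of probability $O(\delta^2)$.

The law $M^\pi$ has the marginals of the interpolation of $\pi$, under which $Z_s-X_1=(X_0+\sqrt\varepsilon W_s)/s$. Jensen's inequality gives
$$\mathbb E\big[|m^\pi_s-Z_s|\,\mathbf 1_{|Z_s|\le2R}\big]\le\frac1s\,\mathbb E_\pi\big[|X_0|\mathbf 1_{|X_0|\le6Rs}+\sqrt\varepsilon|W_s|\big].$$
Here we used that $|Z_s|\le2R$ and $|X_0|>6Rs$ force $\sqrt\varepsilon|W_s|/s\ge3R\ge|Z_s-X_1|$.

Integrating against $ds/s$ over $[S,\infty)$ gives $O(R\delta^2)$. The stochastic integral in $dZ_s$ contributes $O(R/\sqrt S)$ in mean. Since $|X_1-\hat X|\le\min\{2R,|X_1-Z_S|\}$, transferring to $Q$ yields
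$$\mathbb E_Q|X_1-\hat X|^2\le2R\,\mathbb E_Q|X_1-\hat X|\lesssim R^2\delta^2 .$$
Thus (15) remains true with $X_1$ in place of $\hat X$. Combining it with (13), (14) and $\delta\log(e/\delta)\lesssim\delta^{6/7}$,
$$\Phi(F^{k+1})\le\Phi(F^k)-\Delta_k+C\Lambda(\Lambda\xi)^{1/7}. \tag{16}$$

**Step 5: $\Delta_k$ controls the one-step error.** Let $h$ denote differential entropy. Under $P$, adding independent noise gives $h(Y_{s_0}|X_1)\ge h(X_0|X_1)$. The chain rule and the Gaussian maximum entropy bound imply
$$\begin{aligned}I(X_1;Y_{s_0}|X_0)-\Delta_k&=I(X_1;Y_{s_0})-I(X_1;X_0)\\&\le h(Y_{s_0})-h(X_0)\le\tfrac12\big(\mathbb E|Y_{s_0}|^2-d\big)\le2\varepsilon .\end{aligned}$$

Given $X_0$, observing $Y_{s_0}$ amounts to observing $X_1/R$ plus a standard Gaussian. For $|a|,|a'|\le1$ we have $\mathrm{TV}(\mathcal N(a,I),\mathcal N(a',I))\gtrsim|a-a'|$. Apply this to two conditionally independent copies of $X_1/R$. The triangle inequality through the conditional output law, followed by Pinsker's inequality, gives
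$$V_k:=\mathbb E_F\big|X_1-\mathbb E_F[X_1|X_0]\big|^2\lesssim R^2\,I(X_1;Y_{s_0}|X_0)\lesssim R^2(\Delta_k+\varepsilon).$$

All squared prediction errors are at most $4R^2$, and $\mathrm{TV}(F,\pi)\le\sqrt\xi$. Pass from $F$ to $\pi$, use accuracy at time zero, and pass back to obtain
$$\mathbb E_F|X_1-m_0^{k+1}(X_0)|^2\le V_k+CR^2\sqrt\xi .$$
Theorem 5.1 also gives $W_2^2(\nu^k,\mu)\le4R^2\,\mathrm{TV}(\nu^k,\mu)\lesssim R^2\sqrt\xi$. Therefore
$$W_2^2\big((m_0^{k+1})_\#\gamma,\mu\big)\lesssim R^2\big(\Delta_k+\varepsilon+\sqrt\xi\big).$$
Average over $k=j,\dots,j+n-1$, and bound the average of $\Delta_k$ by telescoping (16) and using (12). ∎
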